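\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Spectral gap and mixing time of the Rosenthal walk\\ with an arbitrary law of planes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the random walk on $SO(N)$, $N\ge3$, that rotates by a uniform angle in a random two-plane, the law of the plane being arbitrary. The uniform Rosenthal walk and the Kac walk are two instances. Let $\lambda$ be the spectral gap of the walk acting by conjugation on traceless $N\times N$ matrices. We prove that the spectral gap on all of $\cL^2(SO(N))$ lies between $c\lambda$ and $\lambda$, where $c>0$ depends neither on $N$ nor on the law. For $N\ge5$ we deduce mixing in total variation after $\cO(N\lambda^{-1}\log(N/\lambda))$ steps, which is sharp up to the logarithm for the Kac walk. Both results hold more generally for Haar rotations of random subspaces of any dimension at least two.
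\end{abstract}

Let $G=SO(N)$, $N\ge3$, with Haar measure $U$ and dimension $m=\binom N2$. A \emph{block subgroup} of $G$ is a group $K=SO(E_1)\times\dots\times SO(E_r)$, where $r\ge1$ and the $E_i\subset\R^N$ are mutually orthogonal subspaces of dimension at least $2$. It acts trivially on the orthogonal complement of their sum. Fix any Borel probability measure $\nu$ on block subgroups. To make a step $S$, draw $K$ from $\nu$ and then $S$ from the Haar measure of $K$. Write $\mu$ for the law of $S$, and $\gap(\nu)$ for one minus the norm of convolution by $\mu$ on the functions of mean zero in $\cL^2(G)$. The main case is $K=SO(P)$ for a random plane $P$.

For a matrix $A$ put $\Phi_K(A)=\int_K RAR^T\,dR$, and define
\begin{align*}
\lambda=\lambda(\nu)=\min\big\{\E\|A-\Phi_K(A)\|^2:\ A\in\R^{N\times N},\ \Tr A=0,\ \|A\|=1\big\}.
\end{align*}
Matrix norms are Hilbert--Schmidt norms, and $c,C$ denote positive absolute constants. The number $\lambda\in[0,1]$ is the least eigenvalue of an explicit symmetric matrix of size $N^2-1$.

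\begin{theorem}\label{gap}
There is $c>0$ such that, for every $N\ge3$ and every law $\nu$ on block subgroups of $SO(N)$,
\begin{align*}
c\,\lambda(\nu)\le\gap(\nu)\le\lambda(\nu).
\end{align*}
\end{theorem}

\begin{theorem}\label{mix}
For every $N\ge5$, every law $\nu$ on block subgroups of $SO(N)$, and every $n\ge1$,
\begin{align*}
\tfrac12(1-\lambda)^n\le\|\mu^{*n}-U\|_{\TV}\le CN^4\sqrt n\,e^{-c\lambda n/N},
\end{align*}
where the distance is the largest discrepancy on a Borel set. In particular, if $\lambda>0$, the mixing time is $\cO(N\lambda^{-1}\log(N/\lambda))$.
\end{theorem}

Two laws of planes have been studied in depth. Rosenthal \cite{Ros} introduced the walk with a uniformly distributed plane and a fixed angle. Jiang \cite{Jia} gave an $\cO(N^3)$ mixing bound for the version with a uniform angle, and Hough and Jiang \cite{HJ} proved cutoff at a time of order $N\log N$. Here $\lambda=4/(N+2)$ for $N\ge4$. A uniformly chosen coordinate plane gives the Kac walk, with $\lambda=1/(N-1)$. Janvresse \cite{Jan} found the order of its gap, whose exact value is $(N+2)/(2N(N-1))$ \cite{CCL,Mas}. Pillai and Smith \cite{PS} showed that it mixes in $\cO(N^2\log N)$ steps, and the preprints \cite{Jia2,Liu} remove the logarithm.

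These arguments use the invariance of $\nu$ under rotations or under permutations of the coordinates. The model for a result without symmetry is the theorem of Caputo, Liggett and Richthammer \cite{CLR}, conjectured by Aldous: for any weights on the transpositions, the gap of the resulting walk on the symmetric group is attained in the permutation representation. The closest work on Lie groups is that of Alon and Puder \cite{AP}, who propose an analogue for coordinate subgroups of $U(N)$ and prove it in some cases. See also \cite{CQS,KQS} for exchange models, and \cite{BH} for particular random circuits. Theorem \ref{gap} gives up a constant factor, as the Kac walk shows it must, but it needs no preferred coordinate system. It applies, for example, to a sample of planes drawn once and then kept fixed.

\begin{corollary}
Let $N\ge3$ and $\lambda(\nu)>0$, and let $\nu'$ be the empirical measure of $r\ge24\lambda(\nu)^{-1}\log N$ independent samples from $\nu$. With probability at least $1-1/N$ we have $\lambda(\nu')\ge\lambda(\nu)/2$, and hence $\gap(\nu')\ge c\gap(\nu)$. In particular, for $N\ge5$ and with the same probability, $\lceil12N\log N\rceil$ uniform planes give a walk with gap at least $c/N$ and mixing time $\cO(N^2\log N)$.
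\end{corollary}
\begin{proof}
The matrix Chernoff bound \cite{Tro} states that a sum of independent positive contractions in dimension $d$, with mean at least $sI$, has an eigenvalue below $s/2$ with probability at most $de^{-s/8}$. Apply it to the projections $1-\Phi_K$ on traceless matrices, with $s=r\lambda(\nu)$, and use the two theorems.
\end{proof}

The idea behind Theorem \ref{gap} is the following. Suppose that $f$ is an eigenvector which relaxes at a rate much smaller than $\lambda$. Moving the planes along the walk itself, we build a family of planes that covers $\R^N$ evenly and whose rotations almost fix $f$. This produces an observable of bounded degree whose value at $f$ is $cN$ times its mean. But observables of bounded degree equilibrate in time $C\lambda^{-1}\log N$, and in that time $f$ decays only by a small power of $N$. This is a contradiction for large $N$. The logarithms cancel, which is why the constant does not depend on the dimension.

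We begin with the representation theory. In a unitary representation $\rho$, let $\Pi_K$ be the projection onto the $K$-fixed vectors, let $\Pi_P=\Pi_{SO(P)}$, and put
\begin{align*}
H=1-\E\rho(S)=\E(1-\Pi_K).
\end{align*}
By the Peter--Weyl theorem, $\gap(\nu)$ is the infimum of the eigenvalues of $H$ in the nontrivial irreducible representations. Since no nonzero traceless matrix commutes with $G$, we have $\gap(\nu)\le\lambda$.

Let $\ell=\lfloor N/2\rfloor$. The irreducible representations $V_a$ have highest weights $a\in\mathbb Z^\ell$ with $a_1\ge\dots\ge a_{\ell-1}\ge|a_\ell|$, and $a_\ell\ge0$ for odd $N$ \cite{GW}. We always assume $a\ne0$. Call $k=\sum|a_i|$ the \emph{level}, and put $\kappa=\min(k,N)$. The constituents of $(\C^N)^{\otimes j}$ have level at most $j$.

We realize $V_a$ inside $(\C^N)^{\otimes k}$. Put $\zeta_j=(e_{2j-1}+\mathrm ie_{2j})/\sqrt2$, replacing $\zeta_\ell$ by its conjugate if $a_\ell<0$. To each column of height $h$ in the Young diagram $(|a_i|)$ attach the unit vector $\zeta_1\wedge\dots\wedge\zeta_h$. The tensor product $v_a$ of these vectors is a highest weight vector, and it generates $V_a$. Since $\zeta_i^T\zeta_j=0$ for all $i,j$, every tensor in $V_a$ is traceless in each pair of indices.

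We identify a plane with its orthogonal projection. If $x,y$ is an orthonormal basis of $P$ and $z=z_P=(x+\mathrm iy)/\sqrt2$, then
\begin{align*}
P=zz^*+\bar z\bar z^*,\qquad SO(P)=\{e^{\mathrm i\theta X_P}\},\qquad X_P:=zz^*-\bar z\bar z^*.
\end{align*}
The sign of $X_P$ will not matter. Let $\Gamma(A)$ be the sum of the $k$ copies of $A$ acting on the separate tensor factors, and put $J_P=\Gamma(X_P)$. The operators $J_P$ and $\Gamma(P)$ commute. Their joint eigenvalues are integers of equal parity, $|J_P|\le\Gamma(P)$, and $\Pi_P$ projects onto $\ker J_P$.

For a finite positive measure $w$ on planes, put $M(w)=\int P\,dw$ and $H_w=\int(1-\Pi_P)\,dw$. We call $w$ \emph{isotropic} if $M(w)=I$; its mass is then $N/2$. Since $1-\Pi_P$ is bounded both by $1$ and by $\Gamma(P)$,
\begin{align}\label{frame}
M(w)\le bI\quad\Longrightarrow\quad H_w\le b\kappa\ \text{ on }V_a.
\end{align}

For an operator $B$ on $(\C^N)^{\otimes k}$, let $\tau(B)$ be the normalized trace of its compression to $V_a$. By Schur's lemma, $\tau(B)=\int\ip{gf}{Bgf}\,dU(g)$ for every unit vector $f\in V_a$. The law of $|J_P|$ under $\tau$ is the sequence of normalized Fourier coefficients $\tilde\alpha_j$ studied in \cite{Jia}. We need some information about its moments.

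\begin{lemma}\label{moments}
There are an even real polynomial $p$ of degree $4$ and a real number $\sigma$, depending on $N$ and $a$, such that
\begin{align*}
p(J_P)\le1-\Pi_P,\qquad\beta:=\tau(p(J_P))\ge c\kappa/N,
\end{align*}
and $F_P:=p(J_P)-\sigma\Gamma(P)$ satisfies $\tau(F_P^2)\le C\beta^2$.
\end{lemma}
\begin{proof}
The sum of $J_P^2$ over the $m$ coordinate planes is the Casimir operator. On $V_a$ it is the scalar $\Omega=\sum a_i(a_i+N-2i)$. We have $\Omega\ge\sum a_i^2$, and also $\Omega\ge\sum|a_i|(N-2i+1)\ge kN/2$ by Chebyshev's sum inequality. Hence $v:=\tau(J_P^2)=\Omega/m$ satisfies
\begin{align}\label{casimir}
v\ge k/N,\qquad v\ge N^{-2}\textstyle\sum a_i^2.
\end{align}

We compute $\tau$ by using the state $v_a$ and a uniformly random $P$. For any orthogonal projection $Q$ of $\C^N$,
\begin{align*}
\ip{v_a}{t^{\Gamma(Q)}v_a}=\prod_{\text{columns}}\det\big(1+(t-1)Q_h\big),
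\end{align*}
where $Q_h$ is the compression of $Q$ to the span of $\zeta_1,\dots,\zeta_h$. So in the state $v_a$, the observable $\Gamma(Q)$ is distributed as a sum of independent Bernoulli variables, with total mean $s(Q)=\sum|a_i||Q\zeta_i|^2$. Such a sum with mean $s$ has $j$th factorial moment at most $s^j$. For $j=2,4$ its centered moment of order $2j$ is at most $C(s+s^j)$.

By Minkowski's inequality and \eqref{casimir}, the random variable $s(P)$ has $\cL^8$ norm at most $Ck/N\le Cv$. Next, $s(zz^*)-s(\bar z\bar z^*)=\pm y^T\Lambda x$, where $\Lambda$ is the antisymmetric block diagonal matrix with entries $\pm a_i$. Given $x$, the vector $y$ is uniform on the unit sphere of $x^\perp$. Therefore
\begin{align*}
\E|y^T\Lambda x|^8\le CN^{-4}\,\E|\Lambda x|^8\le CN^{-8}\big(\textstyle\sum a_i^2\big)^4\le Cv^4,
\end{align*}
using Minkowski's inequality again. As $J_P=\Gamma(zz^*)-\Gamma(\bar z\bar z^*)$ is a difference of commuting operators, we obtain
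\begin{align*}
\tau(J_P^4)\le C(v+v^2),\qquad\tau(J_P^8)\le C(v+v^4),\qquad
\tau\big(\Gamma(P)^8\,1_{\Gamma(P)\ge2}\big)\le C(v^2+v^8).
\end{align*}
The last bound uses the factorial moments of orders $2$ to $8$.

Let $b=\tau(J_P^4)/v$, so that $\max(1,v)\le b\le C(1+v)$, and let $p(t)=1-(1-t^2/b)^2$. Then $p(0)=0$, $p\le1$, and $\beta=v/b\ge c\min(1,v)\ge c\kappa/N$. If $v\ge1$, take $\sigma=0$. The moment bounds give $\tau(F_P^2)\le C$, which suffices since $\beta\ge c$. If $v<1$, take $\sigma=p(1)\in[0,1]$. Now $F_P$ vanishes where $\Gamma(P)\le1$, and $|F_P|\le4\Gamma(P)^4$. So $\tau(F_P^2)\le Cv^2$, which suffices since $\beta\ge cv$.
\end{proof}

Isotropy alone is enough to make the integral of $p(J_P)$ concentrate.

\begin{lemma}\label{variance}
Let $N\ge5$, let $w$ be isotropic, and put $W=\int p(J_P)\,dw$. Then
\begin{align*}
\tau\big((W-\beta N/2)^2\big)\le C\beta^2N.
\end{align*}
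\end{lemma}
\begin{proof}
The kernel $\Psi(P,P')=\operatorname{Re}\tau(F_PF_{P'})$ is $G$-invariant, and $|\Psi|\le C\beta^2$ by Cauchy--Schwarz. Every pair of planes can be moved by $G$ to
\begin{align*}
P=\operatorname{span}(e_1,e_2),\qquad
P'=\operatorname{span}(e_1\sin\theta_1+e_3\cos\theta_1,\ e_2\sin\theta_2+e_4\cos\theta_2),
\end{align*}
with $\theta_i\in[0,\pi/2]$, and then $\Tr PP'=\sin^2\theta_1+\sin^2\theta_2$. For real $\theta_1,\theta_2$, the kernel is a trigonometric polynomial of degree at most $4$ in each variable. It is even in $\theta_i$, as one sees by changing the signs of $e_i$ and $e_5$. Bernstein's inequality bounds its second derivative in each variable by $16\sup|\Psi|$. If $\Psi_0$ is its value at $\theta_1=\theta_2=0$, it follows that
\begin{align*}
|\Psi(P,P')-\Psi_0|\le C\beta^2\Tr PP'.
\end{align*}

Let $w_0$ be the invariant measure of mass $N/2$, which is isotropic. On $V_a$, the operator $\int p(J_P)\,dw_0$ is the scalar $\beta N/2$. The signed measure $w-w_0$ annihilates both the constants and $\Gamma(P)$. Hence
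\begin{align*}
\tau\big((W-\beta N/2)^2\big)=\iint(\Psi-\Psi_0)\,d(w-w_0)\,d(w-w_0)
\le C\beta^2\Tr\big(M(w+w_0)^2\big),
\end{align*}
and the last trace equals $4N$.
\end{proof}

\section{Lower bound on the spectral gap for an arbitrary law}

We may assume $\lambda>0$. Let $g_t$ be the walk in continuous time, started at the identity and making steps at rate one. It has the same law as $g_t^{-1}$. For an operator $B$, put $B^{(t)}=\E\rho(g_t)^*B\rho(g_t)$. For a measure $w$ on planes, let $w^t$ be the mean of its image under $g_t$. Then $(H_w)^{(t)}=H_{w^t}$ and $M(w^t)=\E g_tM(w)g_t^T$. In particular, $w\mapsto w^t$ preserves isotropy.

\begin{lemma}\label{duhamel}
In a finite-dimensional unitary representation, let $B$ be Hermitian. Put $f_u=e^{-uH}f$ and $\Delta_u=(\rho(S)-1)f_u$. Then $\E\|\Delta_u\|^2=2\ip{f_u}{Hf_u}$, and
\begin{align*}
\ip{f}{B^{(t)}f}=\ip{f_t}{Bf_t}+\int_0^t\E\ip{\Delta_u}{B^{(t-u)}\Delta_u}\,du.
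\end{align*}
\end{lemma}
\begin{proof}
The first identity follows by expanding the square. For the second, we have $\partial_sB^{(s)}=\E\rho(S)^*B^{(s)}\rho(S)-B^{(s)}$ and $\partial_uf_u=\E\Delta_u$. Thus the derivative of $\ip{f_u}{B^{(t-u)}f_u}$ in $u$ is $-\E\ip{\Delta_u}{B^{(t-u)}\Delta_u}$.
\end{proof}

For the rest of this section, $f\in V_a$ is a unit vector with $Hf=\eta f$. We must show that $\eta\ge c\lambda$. The law $\nu$ may be very far from isotropic: for instance, all of its planes may be close to a single plane. The next lemma deals with this.

\begin{lemma}\label{isotropic}
For every $\epsilon\in(0,1)$ there is an isotropic $w$ with
\begin{align*}
\ip{f}{H_wf}\le\kappa\Big(2\epsilon+\frac{9\eta}{\lambda}\log\frac1\epsilon\Big).
\end{align*}
\end{lemma}
\begin{proof}
Let $P_K$ project onto $E_1\oplus\dots\oplus E_r$, and let $Q_K=I-P_K=\int_KR\,dR$. For a unit vector $x$, the matrix $Q_Kxx^TQ_K$ is $K$-invariant, and its squared distance from $xx^T$ is $1-|Q_Kx|^4\le2|P_Kx|^2$. Testing the definition of $\lambda$ on $xx^T-I/N$, whose squared norm is at least $2/3$, gives
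\begin{align}\label{cover}
\E P_K\ge(\lambda/3)I.
\end{align}

Let $Y_s$ solve $Y_s'=\E Q_KY_sQ_K-Y_s$ with $Y_0=I$. The map $Y\mapsto\E Q_KYQ_K$ preserves positivity, and it sends $I$ to at most $(1-\lambda/3)I$. Expanding its exponential shows that $0\le Y_s\le e^{-\lambda s/3}I$.

Let $P_i$ project onto $E_i$. Let $\pi_{K,s}$ be the sum over $i$ of the uniform measures of mass $\frac12\Tr(P_iY_s)$ on the planes in $E_i$, and let $\pi_s=\E\pi_{K,s}$. Since $Y_s$ is symmetric,
\begin{align}\label{local}
M(\pi_{K,s})=\sum_i\frac{\Tr(P_iY_s)}{\dim E_i}P_i=\Phi_K(Y_s)-Q_KY_sQ_K\le I.
\end{align}
Consequently $Y_s'=(\E\Phi_K(Y_s)-Y_s)-M(\pi_s)$. The term in parentheses is the generator of $Y\mapsto\E g_tYg_t^T$. By variation of constants, the measure $w_t=\int_0^t(\pi_s)^{t-s}\,ds$ satisfies
\begin{align*}
M(w_t)=I-Y_t\le I.
\end{align*}
So $H_{w_t}\le\kappa$ for every $t$, by \eqref{frame}. Likewise $H_{\pi_{K,s}}\le\kappa$, by \eqref{local}. This last operator kills the $K$-fixed vectors, so it is at most $\kappa(1-\Pi_K)$. Averaging over $K$ gives $H_{\pi_s}\le\kappa H$.

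Apply Lemma \ref{duhamel} to $H_{\pi_s}$ at time $t-s$, integrate in $s$, and exchange the integrals:
\begin{align*}
\ip{f}{H_{w_t}f}=\int_0^te^{-2\eta(t-s)}\ip{f}{H_{\pi_s}f}\,ds
+\int_0^t\E\ip{\Delta_u}{H_{w_{t-u}}\Delta_u}\,du\le3\kappa\eta t.
\end{align*}
Now take $t=3\lambda^{-1}\log(1/\epsilon)$. The eigenvalues of $Z=Y_t+\epsilon I$ lie in $[\epsilon,2\epsilon]$. As $N\ge3$, none exceeds $\frac12\Tr Z$. The convex hull of the rank two projections is $\{0\le A\le I,\ \Tr A=2\}$, so $Z=M(w')$ for some positive measure $w'$. By \eqref{frame}, $H_{w'}\le2\epsilon\kappa$. The measure $w=(w_t+w')/(1+\epsilon)$ has the required properties.
\end{proof}

Isotropic planes can still be aligned with a basis. To measure this, define for complex matrices $A$
\begin{align*}
q_w(A)=\int\big(|z_P^*Az_P|^2+|\bar z_P^*A\bar z_P|^2\big)\,dw,\qquad
\omega(w)=\max_{\Tr A=0,\ \|A\|=1}q_w(A).
\end{align*}
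Let $w$ be isotropic. Then $q_w(A)\le\int\|AP\|^2dw=\|A\|^2$, and $q_w(I)=N$. Also, $I$ is $q_w$-orthogonal to the traceless matrices. Therefore
\begin{align}\label{qbound}
q_w(A)\le\min\big(\|A\|^2,\ \omega(w)\|A\|^2+|\Tr A|^2/N\big).
\end{align}
Since $q_{w^t}(A)=\E q_w(g_tAg_t^T)$, we have $\omega(w^t)\le\omega(w)\le1$. More is true.

\begin{lemma}\label{spread}
If $w$ is isotropic, then $\omega(w^{1/\lambda})\le\min\big(\frac{15}{16},\ \frac{15}{16}\omega(w)+\frac1N\big)$.
\end{lemma}
\begin{proof}
Write $\omega=\omega(w)$ and $b=\min(\frac34,\frac34\omega+\frac2N)$. Let $q=q_{w^t}$ for any $t\ge0$. We first show that
\begin{align}\label{weight}
q(B)\le b\|B\|^2\quad\text{whenever $[X_P,B]=jB$ for some plane $P$ and some $j\ne0$.}
\end{align}
Exchanging $z$ and $\bar z$, we may assume that $j$ is $1$ or $2$. If $j=2$, then $B=sz\bar z^*$, and we put $A=|s|P/2$. If $j=1$, then $B=szx^*+s'y\bar z^*$, with $s,s'\ge0$ and complex unit vectors $x,y$ orthogonal to $P$. In that case put
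\begin{align*}
A=\tfrac s2(zz^*+xx^*)+\tfrac{s'}2(\bar z\bar z^*+yy^*).
\end{align*}
In both cases $|\xi^*B\xi|\le\xi^*A\xi$ for all $\xi\in\C^N$, so $q(B)\le q(A)$. Moreover $\|A\|^2\le\frac34\|B\|^2$ and $(\Tr A)^2\le2\|B\|^2$. Now \eqref{qbound} gives \eqref{weight}.

Fix $K$, and consider the $K$-invariant Hermitian form $\bar q(D)=\int_Kq(RDR^T)\,dR$ on $\ker\Phi_K$. Its top eigenspace is a representation of $K$ without nonzero fixed vectors. The subgroups $SO(P)\subset K$ generate $K$, so this eigenspace contains a nonzero matrix $B$ as in \eqref{weight}. Each $RBR^T$ is again such a matrix. Hence $\bar q(D)\le b\|D\|^2$ on $\ker\Phi_K$.

For any $A$, put $D=A-\Phi_K(A)$. This matrix is traceless, $RDR^T$ has mean zero over $K$, and $RAR^T-A=RDR^T-D$. So
\begin{align*}
\int_Kq(RAR^T-A)\,dR=q(D)+\bar q(D)\le(\omega+b)\|A-\Phi_K(A)\|^2.
\end{align*}
Let $A$ be traceless of norm one, and apply Lemma \ref{duhamel} in the conjugation representation. Put $A_u=e^{-uH}A$ and $\alpha=\|A_{1/\lambda}\|^2\le e^{-2}<\frac12$. We get
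\begin{align*}
q_{w^{1/\lambda}}(A)\le\alpha\omega+(\omega+b)\int_0^{1/\lambda}\ip{A_u}{HA_u}\,du
=\alpha\omega+(1-\alpha)\frac{\omega+b}2.
\end{align*}
The two bounds on $b$ give the two assertions.
\end{proof}

\begin{lemma}\label{good}
For every $\epsilon>0$ there is $\delta>0$, depending only on $\epsilon$, with the following property. If $\eta\le\delta\lambda$, then there is an isotropic $w$ with $\ip{f}{H_wf}\le\epsilon\kappa$ and $\omega(w)\le15/16$, and with $\omega(w)\le1/30$ if $N\ge1000$.
\end{lemma}
\begin{proof}
Assume $\epsilon<1$. Take the measure given by Lemma \ref{isotropic} for $\epsilon/4$, and run it for time $70/\lambda$. By Lemma \ref{duhamel} and \eqref{frame}, this increases $\ip{f}{H_wf}$ by at most $140\kappa\eta/\lambda$. By Lemma \ref{spread}, the resulting $\omega$ is at most $15/16$. It is also at most $(15/16)^{70}+16/N$, which is below $1/30$ for $N\ge1000$.
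\end{proof}

In bounded dimensions we will use an algebraic fact.

\begin{lemma}\label{lie}
If a Lie subalgebra of $\mathfrak{so}(N)$ contains some $\mathrm iX_P$ and acts irreducibly on $\C^N$, then it equals $\mathfrak{so}(N)$.
\end{lemma}
\begin{proof}
Write $x\wedge y=xy^T-yx^T$. The complexified algebra splits into eigenspaces of $[X_P,\cdot\,]$ as $(z\wedge L)\oplus\fh_0\oplus(\bar z\wedge\bar L)$, where $L$ is a subspace of $P^\perp\otimes\C$. The algebra $\fh_0$ preserves $\C z$, $\C\bar z$, $L$ and $\bar L$. The sum of these four spaces is invariant under the whole algebra, so $L+\bar L=P^\perp\otimes\C$.

If the bilinear form $x^Ty$ vanished on $L$, then $\C\bar z+L$ would be a proper nonzero invariant subspace. So some $x\in L$ has $x^Tx\ne0$. For every $y\in L$, the vector
\begin{align*}
[z\wedge x,\bar z\wedge\bar y]\,x=(x^Tx)\bar y-(\bar y^Tx)x
\end{align*}
lies in $L$. Thus $\bar L=L=P^\perp\otimes\C$. The algebra therefore contains $P\wedge P^\perp$, which generates $\mathfrak{so}(N)$.
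\end{proof}

The last lemma passes from bounded levels to all levels. Let $\lambda_*$ be the least eigenvalue of $H$ in the representations of levels $1$ to $16$.

\begin{lemma}\label{domination}
Let $B$ be a Hermitian operator on $(\C^N)^{\otimes k}$ whose quadratic form is nonnegative on $V_a$. Suppose that $B$ is a sum of operators each acting on at most $8$ tensor factors. Then for all $t\ge0$,
\begin{align*}
\ip{f}{Bf}\le e^{2\eta t}\big(1+N^{48}e^{-\lambda_*t}\big)\tau(B).
\end{align*}
\end{lemma}
\begin{proof}
The function $h(g)=\ip{gf}{Bgf}$ is nonnegative and has mean $\tau(B)$. In each summand, $g$ cancels on the untouched tensor factors. So $h$ belongs to the space of polynomials of degree at most $16$ on $G$. This space is invariant under translations and has dimension $d\le(N^2+1)^{16}\le N^{48}$. Its reproducing kernel equals $d$ on the diagonal, so its elements satisfy $\|\cdot\|_\infty\le\sqrt d\,\|\cdot\|_2$, and hence $\|\cdot\|_2\le\sqrt d\,\|\cdot\|_1$. Its nontrivial constituents have level at most $16$. Therefore
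\begin{align*}
\E h(g_t)-\tau(B)\le\sqrt d\,e^{-\lambda_*t}\|h\|_2\le d\,e^{-\lambda_*t}\tau(B).
\end{align*}
On the other hand $\E g_tf=e^{-\eta t}f$, so Jensen's inequality gives $\E h(g_t)\ge e^{-2\eta t}\ip{f}{Bf}$.
\end{proof}

We can now prove that $\eta\ge c\lambda$.

\begin{itemize}
\item Regime 1: $k\le16$ and $N\ge1000$. Suppose that $w$ is as in Lemma \ref{good}. The negative part of $X_P\otimes X_P$ is the projection onto the span of $z\otimes\bar z$ and $\bar z\otimes z$. Viewing a two-tensor $A$ as a matrix, we get $\int\ip{A}{(X_P\otimes X_P)A}\,dw\ge-q_w(A)$. Since $f$ is traceless in each pair of indices and $\int X_P^2\,dw=I$, expanding $J_P^2$ gives
\begin{align*}
k^2\ip{f}{H_wf}\ge\int\ip{f}{J_P^2f}\,dw\ge k-k(k-1)\omega(w)\ge k/2.
\end{align*}
So $\ip{f}{H_wf}\ge\kappa/512$. This is impossible for $\epsilon=1/600$. Hence $\eta>\delta\lambda$ for the corresponding $\delta$.

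\item Regime 2: $k\le16$ and $N<1000$. There are finitely many pairs $(N,a)$, so fix one. Suppose that $\eta/\lambda\to0$ along a sequence of laws and eigenvectors. Apply Lemma \ref{good}, and pass to a subsequence along which the measures and the vectors converge. We obtain an isotropic $w$ with $\omega(w)\le15/16$, and a unit vector $f\in V_a$ fixed by $SO(P)$ for every $P$ in the support of $w$.

If a complex matrix $A$ commutes with all these $X_P$, then $z_P$ and $\bar z_P$ are eigenvectors of $A$. So $q_w(A)=\int\|AP\|^2dw=\|A\|^2$, which for traceless $A$ forces $A=0$. Thus the Lie algebra of the stabilizer of $f$ has scalar commutant, and it acts irreducibly on $\C^N$. By Lemma \ref{lie}, $f$ is fixed by $G$, a contradiction.

Regimes 1 and 2 together give $\lambda_*\ge c\lambda$ for all $N\ge3$.

\item Regime 3: $k$ arbitrary and $N>N_0$, where $N_0\ge5$ is an absolute constant chosen below. By Lemmas \ref{moments} and \ref{good} there is an absolute $\delta>0$ such that, if $\eta\le\delta\lambda$, then $\eta\le\lambda_*/192$ and some isotropic $w$ satisfies
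\begin{align*}
\ip{f}{Wf}\le\ip{f}{H_wf}\le\beta N/4.
\end{align*}
Since $p$ has degree $4$, Lemma \ref{domination} applies to $B=(W-\beta N/2)^2$. Take $t=48\lambda_*^{-1}\log N$ and use Lemma \ref{variance}:
\begin{align*}
\frac{\beta^2N^2}{16}\le\ip{f}{Bf}\le2N^{96\eta/\lambda_*}\,\tau(B)\le C\beta^2N^{3/2}.
\end{align*}
Choose $N_0$ so that this fails for all $N>N_0$. For those $N$ we have $\eta>\delta\lambda$.

\item Regime 4: $k$ arbitrary and $N\le N_0$. Take $t=\lambda_*^{-1}\log(8mN^{48})$. If $\eta/\lambda_*$ is below a constant depending only on $N_0$, the factor in Lemma \ref{domination} is at most $1+\frac1{2m}$. Otherwise we are done. For any plane $P$, the operator $B=\Omega-J_P^2$ is nonnegative on $V_a$, and $\tau(B)=(1-\frac1m)\Omega$. The lemma therefore gives $\ip{f}{J_P^2f}\ge\Omega/(2m)$. As $J_P^2\le\Omega(1-\Pi_P)$ on $V_a$, we get $\ip{f}{(1-\Pi_P)f}\ge1/(2m)$ for every $P$. Every block subgroup contains some $SO(P)$, so $\eta\ge1/(2m)\ge\lambda/N_0^2$.
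\end{itemize}

This proves Theorem \ref{gap}.

\section{Upper bound on the mixing time for an arbitrary law}

Let $N\ge5$ and $\lambda>0$. Give $\fg=\mathfrak{so}(N)$ the norm $|A|^2=\frac12\Tr A^TA$, and fix an orthonormal basis $\xi_1,\dots,\xi_m$. Let $p_K$ be the orthogonal projection of $\fg$ onto the Lie algebra $\fk$ of $K$. The component along $\fk$ of a small displacement of the walk can be absorbed into the next step. The second moments of what remains are governed by the operator $\cT=\E\cT_K$ on $\operatorname{End}(\fg)$, where
\begin{align*}
\cT_KZ=\int_K\Ad(R)(1-p_K)Z(1-p_K)\Ad(R)^{-1}\,dR.
\end{align*}
Each $\cT_K$ is a product of two commuting orthogonal projections, so $\cT$ is a positive contraction. Let $1-\gamma$ be its largest eigenvalue.

\begin{lemma}\label{killing}
$\gamma\ge c\lambda/N$.
\end{lemma}
\begin{proof}
Let $Z$ be an eigenvector for $1-\gamma$. Then $\E\|Z-\cT_KZ\|^2=\gamma\|Z\|^2$, and $\cT_KZ$ is $K$-invariant. For $N\ge5$ the $G$-invariant elements of $\operatorname{End}(\fg)$ are the scalars. By Theorem \ref{gap}, the squared distance from $Z$ to the scalars is at most $C\gamma\lambda^{-1}\|Z\|^2$. We may assume that this is at most $\frac12\|Z\|^2$, since otherwise $\gamma\ge c\lambda$. Normalize the scalar part of $Z$ to be $1$. Then $\|Z\|^2\le2m$, so
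\begin{align}\label{Z}
\|1-Z\|^2\le C\gamma m/\lambda,\qquad\E\|Z-\cT_KZ\|^2\le2\gamma m.
\end{align}

To $D\in\operatorname{End}(\fg)$ associate the linear map $x\mapsto(D(\xi_b)x)_{b\le m}$ from $\R^N$ to $(\R^N)^m$. Its squared Hilbert--Schmidt norm is $2\|D\|^2$. Let $u$ and $u_K$ be the maps associated with $1-Z$ and $1-\cT_KZ$, and write $|u|=(u^Tu)^{1/2}$. The matrix $u_K^Tu_K$ does not depend on the choice of orthonormal basis. Since $1-\cT_KZ$ is the identity on $\fk$, a basis adapted to $\fk$ shows that
\begin{align*}
u_K^Tu_K\ge\sum_i(\dim E_i-1)P_i\ge P_K.
\end{align*}
Also $u_K^Tu_K$ commutes with $K$, hence with $P_K$. With $\varphi(t)=\max(1-|t|,0)$, it follows that $\varphi(|u_K|)P_K=0$.

For real symmetric matrices $A,B$ we have $\|\varphi(A)-\varphi(B)\|\le\|A-B\|$. Indeed, in terms of orthonormal eigenvectors $x_i,y_j$ with eigenvalues $s_i,t_j$, the left side squared is $\sum(\varphi(s_i)-\varphi(t_j))^2(x_i^Ty_j)^2$. Apply this to $\left(\begin{smallmatrix}0&u^T\\u&0\end{smallmatrix}\right)$ and its analogue for $u_K$. As $\varphi$ is even, the upper left blocks give
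\begin{align*}
\|\varphi(|u|)P_K\|\le\|\varphi(|u|)-\varphi(|u_K|)\|\le\sqrt2\,\|u-u_K\|=2\|Z-\cT_KZ\|.
\end{align*}
Square and average over $K$. By \eqref{cover} and \eqref{Z}, $\|\varphi(|u|)\|^2\le24\gamma m/\lambda$. Finally $\varphi(t)^2+t^2\ge\frac12$ for all $t$, so
\begin{align*}
N/2\le\|\varphi(|u|)\|^2+\|u\|^2\le C\gamma m/\lambda.
\end{align*}
Since $m\le N^2$, the lemma follows.
\end{proof}

\begin{lemma}\label{parts}
For all $n\ge1$, $\|\mu^{*n}-U\|_{\TV}\le CN^4\sqrt n\,(1-\gamma)^{n/2}$.
\end{lemma}
\begin{proof}
Given the subgroups $K_1,\dots,K_n$, the steps $(S_1,\dots,S_n)$ are Haar distributed on $\prod K_j$, which we equip with the product metric. Put $h_j=S_j\cdots S_1$ and $g=h_n$. For $A\in\fg$ define
\begin{align*}
A_0=A,\qquad B_j=p_{K_j}A_{j-1},\qquad A_j=\Ad(S_j)(A_{j-1}-B_j).
\end{align*}
Let $\mathcal V_A$ be the vector field on $\prod K_j$ whose $j$th component is $S_jB_j$. It is divergence free, because $B_j$ does not depend on $S_j$. Its squared length is $\sum|B_j|^2=|A|^2-|A_n|^2\le|A|^2$. By induction on $j$, the derivative of $h_j$ along $\mathcal V_A$ is $h_jA-A_jh_j$. Thus
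\begin{align}\label{derivative}
\mathcal V_A\,g=g\,(A-DA),\qquad\text{where }DA:=\Ad(g)^{-1}A_n.
\end{align}

The random operator $D\in\operatorname{End}(\fg)$ satisfies
\begin{align}\label{D}
\E\|D\|^2=\Tr\cT^n(1)\le m(1-\gamma)^n.
\end{align}
Its entries are polynomials of degree at most $4$ in each $S_j$. A unit element of the Lie algebra of $K_j$ has operator norm at most $1$ on $\C^N$. The corresponding left-invariant derivative is skew-adjoint on these polynomials in $\cL^2(K_j)$, with eigenvalues of modulus at most $4$. Summing over at most $nm$ directions gives
\begin{align}\label{gradD}
\E\|\nabla D\|^2\le16nm^2(1-\gamma)^n.
\end{align}

Choose a smooth $C$-Lipschitz function $\chi:\operatorname{End}(\fg)\to[0,1]$ that equals $1$ for $\|D\|\le\frac14$ and $0$ for $\|D\|\ge\frac12$. Fix $A$, and write $\chi(D)(1-D)^{-1}A=\sum_b\phi_b\xi_b$, with value zero where $\chi$ vanishes. This vector is a smooth $C|A|$-Lipschitz function of $D$. By \eqref{derivative}, the field $\mathcal V=\sum_b\phi_b\mathcal V_{\xi_b}$ satisfies
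\begin{align*}
\mathcal Vg=\chi(D)\,gA,\qquad
|\dv\mathcal V|=\Big|\sum_b\mathcal V_{\xi_b}\phi_b\Big|\le C\sqrt m\,|A|\,\|\nabla D\|.
\end{align*}
Let $F:G\to[0,1]$ be smooth. Integration by parts on $\prod K_j$ gives
\begin{align*}
\frac d{ds}\E\big[\chi(D)F(ge^{sA})\big]=-\E\big[F(ge^{sA})\dv\mathcal V\big].
\end{align*}
Every $h\in G$ is of the form $e^A$ with $|A|\le\pi\sqrt N$. Integrating over $s\in[0,1]$ and using \eqref{gradD}, we find
\begin{align*}
\big|\E[\chi(D)F(gh)]-\E[\chi(D)F(g)]\big|\le C\sqrt{Nn}\,m^{3/2}(1-\gamma)^{n/2}.
\end{align*}
Averaging over $h$ with respect to $U$ replaces $F(gh)$ by $\int F\,dU$. Removing the factor $\chi(D)$ then costs at most $\E(1-\chi(D))\le4(\E\|D\|^2)^{1/2}$, which is bounded by \eqref{D}. The supremum over $F$ gives the lemma.
\end{proof}

Lemmas \ref{killing} and \ref{parts} give the upper bound of Theorem \ref{mix}, which is trivial when $\lambda=0$. For the lower bound, let $A$ attain the minimum that defines $\lambda$. The function $g\mapsto\Tr(A^TgAg^T)$ takes values in $[-1,1]$. Its mean is $0$ under $U$ and $(1-\lambda)^n$ under $\mu^{*n}$. This completes the proof.

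Neither bound in Theorem \ref{mix} can be improved in general by more than a logarithmic factor in the number of steps. The uniform Rosenthal walk mixes in order $\lambda^{-1}\log N$ steps \cite{HJ}, while the law of the Kac walk is singular before step $m=N/(2\lambda)$. For these two particular walks, the upper bounds cited at the beginning are sharper than ours. Some assumption on the angle is also necessary: quarter turns in coordinate planes generate a finite group, although they fix no nonzero traceless matrix. The Kac walk shows that the constant in Theorem \ref{gap} is at most $1/2$, and we do not know its best value.

\section{Acknowledgement}
The use of the weight distribution of a single plane rotation comes from Jiang \cite{Jia}, who credits B.~Hough for the link between the Fourier coefficients and restriction of representations. Regime 3 reverses the usual second moment method for lower bounds on mixing times, as used in \cite{Ros}. The comparison of $1-\Pi_P$ with $J_P^2$ through the Casimir operator, in Regime 4, follows Haah, Liu and Tan \cite{HLT}. The recursion for $A_j$ in Lemma \ref{parts} is the infinitesimal form of Oliveira's coupling \cite{Oli}. Integration by parts in the steps is a standard device of Malliavin calculus, whose methods were applied to the Kac walk in \cite{PS,Liu}.

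\end{document}
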